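\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\val}{\mathit{val}}
\newcommand{\edge}{\mathit{edge}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\out}{\mathit{out}}
\newcommand{\done}{\mathit{done}}
\newcommand{\rad}{\mathit{rad}}
\newcommand{\eneg}{\mathbf{not}\,}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\size}[1]{\lVert #1\rVert}

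\title{Eager Unfounded-Set Checks by Definite Rules\\ Need Almost Quadratic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-shot solver for Epistemic Logic Programs (ELPs) passes one program to
an Answer Set Programming (ASP) system. This program has to recognize, by rules
without negation, that a candidate answer set is not minimal. For a normal
program of size $N$, an ASP system does this natively in linear time, and
already on partial assignments, by searching for unfounded sets. In this paper,
we show that definite rules cannot match this. For every $\varepsilon>0$, there
are normal programs for which every definite program that detects true
unfounded atoms on partial assignments has size at least $N^{2-\varepsilon}$.
Size $O(N^2)$ always suffices. The bound is unconditional, and it allows
recursion and arbitrary auxiliary atoms. It also holds for SAT translations in
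which unit propagation finds the same conflicts, and for tight normal programs
that replace a recursive definite program in all contexts. Finally, we prove
that detecting directed cycles on $n$ vertices by definite rules or unit
propagation takes size $\Omega(n^3/\log^3 n)$, which transitive closure matches
up to the logarithmic factor.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Epistemic Logic Programs (ELPs) \cite{ShenE16} add to Answer Set Programming
(ASP) an operator that inspects all answer sets of a program at once. To
evaluate an ELP, one has to verify that certain literals hold in \emph{every}
answer set. Most solvers call an ASP system repeatedly for this purpose.
Bichler, Morak, and Woltran \cite{BichlerMW20} showed that one call is enough.
Their system \emph{selp} ranges over all candidate answer sets by the
saturation technique \cite{EiterG95}, and it discards a non-minimal candidate
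by deriving a special atom $\sat$. Saturation requires this derivation to be
free of default negation. In \emph{selp}, it is done by one large definite
rule, which is decomposed \cite{BichlerMW16} and then grounded.

Such an encoding turns the input program into data, so the machinery of the ASP
system no longer acts on it directly. An important part of this machinery is
the detection of \emph{unfounded sets} \cite{GelderRS91,GebserKS12}, that is,
sets of atoms that can only be justified by one another. For normal programs,
it takes linear time, and it does not have to wait until all atoms have a truth
value.

\begin{example}\label{ex:introduction}
  Consider the program
  $$p\gets q\qquad q\gets p\qquad p\gets\neg r\qquad
    r\gets\neg s\qquad s\gets\neg r.$$
  As soon as $p$ and $r$ are set to true, the solver can backtrack. The set
  $\{p,q\}$ has lost its only external support, whatever the values of $q$ and
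  $s$ may be.
\end{example}

We call a minimality check \emph{eager} if it finds all conflicts of this kind.
An eager check can be written with definite rules by unrolling the computation
of the greatest unfounded set, but this squares the size of the program.
Whether a single-shot encoding can be both eager and compact therefore depends
on whether the squaring can be avoided. The same issue arises when ASP is
translated into SAT, and when a part of a program is replaced by an equivalent
one that is easier to solve. Bichler et al.\ propose such replacements as a way
to speed up \emph{selp}. We know of no earlier superlinear lower bound for
eager checks.

\paragraph{Contributions.} Our results need no complexity-theoretic assumption,
and all of them allow arbitrary auxiliary atoms.
\begin{itemize}
  \item For every $\varepsilon>0$, we construct normal programs of size $N$
    whose eager checks by definite rules all have size at least
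    $N^{2-\varepsilon}$ (Theorem~\ref{thm:main}). In other words, least fixed
    points of monotone rules need almost quadratic size, in the worst case, to
    simulate greatest fixed points. The same bound holds for SAT translations
    in which unit propagation is eager (Theorem~\ref{thm:sat}).

  \item We show that removing positive recursion is just as expensive. There
    are definite programs of size $N$ such that every tight, disjunction-free
    ELP that replaces them in all contexts satisfies
    $(e+1)\cdot s\geq N^{2-\varepsilon}$, where $s$ is its size and $e$ is its
    number of epistemic literals (Theorem~\ref{thm:tight}). In particular,
    recursive definite programs can be almost quadratically smaller than
    monotone circuits.

  \item For acyclicity constraints, we determine the optimal size up to a
    factor of $O(\log^3 n)$. Definite programs, and CNF formulas under unit
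    propagation, need size $\Omega(n^3/\log^3n)$ to detect directed cycles on
    $n$ vertices. This holds even if they only have to tell triangles from
    acyclic graphs (Theorem~\ref{thm:cycle}).
\end{itemize}

Section~\ref{sec:preliminaries} fixes our notation. Section~\ref{sec:checks}
proves the main bound and discusses related work.
Section~\ref{sec:application} applies the bound to SAT translations and to
program replacement, Section~\ref{sec:acyclicity} treats acyclicity, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Answer Set Programming (ASP).} A (ground) \emph{program} $\Pi$ is a
finite set of rules
$$a_1\vee\dots\vee a_l\gets a_{l+1},\dots,a_i,\neg a_{i+1},\dots,\neg a_j.$$
Its \emph{size} $\size{\Pi}$ is the number of atom occurrences in it. The
GL-reduct $\Pi^M$ is obtained by deleting the rules that negate an atom of $M$,
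and deleting the negated atoms from the other rules. A set $M$ is an
\emph{answer set} if it is a minimal model of $\Pi^M$. A program is
\emph{normal} if $l\leq1$ in each rule. It is \emph{tight} if the graph with
arcs from positive body atoms to head atoms is acyclic.

\paragraph{Definite Programs.} A program $D$ is \emph{definite} if each rule
has exactly one head atom and no negation. For a set $Z$ of atoms, $\cl_D(Z)$
is the least model of $D$ that contains $Z$. We say that $D$ \emph{derives} its
members from $Z$. A definite program is \emph{binary} if each body has at most
two atoms. Splitting long bodies with fresh atoms makes a definite program
binary and at most triples its size.

\paragraph{Unfounded Sets.} Let $\Pi$ be a normal program, and let $\calA$ be
the set of atoms occurring in it. A \emph{partial assignment} is a pair
$(I^+,I^-)$ of disjoint subsets of $\calA$, the true and the false atoms. A set
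$U\subseteq\calA$ is \emph{unfounded} for it if every rule with its head in $U$
has a positive body atom in $I^-\cup U$ or a negated atom in $I^+$
\cite{GelderRS91}. The assignment is \emph{conflicting} if some unfounded set
meets $I^+$. For an answer set $M$, the assignment $(M,\calA\setminus M)$ is
not conflicting, since $M\setminus U$ is a model of $\Pi^M$ for every
unfounded~$U$.

\paragraph{Epistemic Logic Programs.} We follow \cite{ShenE16,BichlerMW20}. In
an ELP $P$, rule bodies may also contain \emph{epistemic literals} $\eneg\ell$
and their default negations, where $\ell$ is an atom or a negated atom. A
\emph{guess} $\Phi$ is a set of epistemic literals of $P$. The \emph{epistemic
reduct} $P^\Phi$ replaces $\eneg\ell$ by $\top$ if it is in $\Phi$, and by
$\neg\ell$ otherwise, with double negations cancelled. The set $\calM$ of answer
sets of $P^\Phi$ is a \emph{candidate world view} if (1) it is non-empty, (2)
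for each $\eneg\ell\in\Phi$, some member of $\calM$ falsifies $\ell$, and (3)
for each other epistemic literal $\eneg\ell$ of $P$, all members of $\calM$
satisfy $\ell$. We call $P$ \emph{tight} if all its epistemic reducts are tight.

\paragraph{Probability.} We use Janson's inequality in the following form
\cite[Theorem~2.14]{JansonLR00}. Select each element of a finite set
independently with probability $q$, and let $\calF$ be a non-empty family of
non-empty subsets. Put $\mu=\sum_{S\in\calF}q^{|S|}$ and
$\Delta=\sum q^{|S\cup S'|}$, where the second sum is over all ordered pairs of
intersecting members, including $S=S'$. Then the probability that no member of
$\calF$ is selected entirely is at most $\exp(-\mu^2/(2\Delta))$. We also need
a standard way of discarding unlikely events.

\begin{lemma}\label{lem:clean}
  Let $Y_1,\dots,Y_j$ be events in a finite probability space, and let
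  $\theta>0$. There is an event $\Omega$ of probability at least $1-j\theta$
  such that each $Y_i\cap\Omega$ is empty or has probability greater than
  $\theta$.
\end{lemma}

\begin{proof}
  Start with the whole space as $\Omega$. While some $Y_i\cap\Omega$ is
  non-empty and has probability at most $\theta$, remove it from $\Omega$. Each
  $i$ is used at most once.
\end{proof}

\section{Eager Minimality Checks}\label{sec:checks}

As in \cite{BichlerMW20}, a check reads truth values from a binary relation. We
represent $(I^+,I^-)$ by the atoms $\val(a,1)$ for $a\in I^+$ and $\val(a,0)$
for $a\in I^-$.

\begin{definition}\label{def:eager}
  An \emph{eager check} for a normal program $\Pi$ is a definite program that
  \begin{enumerate}
    \item derives $\sat$ from every conflicting partial assignment, and
    \item does not derive $\sat$ from $(M,\calA\setminus M)$ for any answer set
      $M$ of $\Pi$.
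  \end{enumerate}
\end{definition}

The check may depend on $\Pi$ in any way, and it need not be efficiently
computable. The following construction is folklore; a stepwise computation of
this kind is used inside a saturation in \cite{GebserKS11}.

\begin{proposition}\label{prop:upper}
  Every normal program $\Pi$ has an eager check of size
  $O(|\calA|\cdot\size{\Pi})$.
\end{proposition}

\begin{proof}
  Take the facts $u_0(a)$ for $a\in\calA$. For each $i<|\calA|$ and each rule
  $r$, add $c_i(r)\gets u_i(a)$ and $c_i(r)\gets\val(a,0)$ for each positive
  body atom $a$, and $c_i(r)\gets\val(a,1)$ for each negated atom $a$. For each
  atom $a$, add a rule with head $u_{i+1}(a)$ whose body consists of all
  $c_i(r)$ such that $r$ has head $a$. The sets described by $u_0,u_1,\dots$
  decrease, each contains all unfounded sets, and the last one is itself
  unfounded. It remains to add $\sat\gets u_{|\calA|}(a),\val(a,1)$ for each
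  $a\in\calA$.
\end{proof}

\subsection{A Family of Hard Programs}\label{sec:family}

Fix an integer $d\geq1$, and put $k=8d^2$ and $m=4k$. Throughout this section,
$n$ is sufficiently large, and hidden constants depend only on $d$. Let $V$ be
the union of $m$ disjoint \emph{parts} $V_1,\dots,V_m$ with $n$ vertices each.
An \emph{edge} is an atom $\edge(\bb)$ with $\bb\in V^{d+1}$.

\begin{definition}
  A \emph{core} of a set $E$ of edges is a non-empty set $W\subseteq V^d$ with
  the following property. For each $(b_1,\dots,b_d)\in W$ and each part $V_j$,
  there is a vertex $b\in V_j$ such that $\edge(b_1,\dots,b_d,b)\in E$ and
  $(b_2,\dots,b_d,b)\in W$. If $E$ has no core, it is \emph{core-free}.
\end{definition}

A \emph{transversal} is a set $x\subseteq V$ with exactly one vertex from each
part. Let $K_x$ be the set of all edges over $x$. Clearly, $x^d$ is a core of
$K_x$.

\paragraph{The Program $G_n$.} This definite program repeatedly discards tuples
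that cannot lie in a core. Its input atom $\gap(\bb)$ says that $\edge(\bb)$ is
absent. For all $b_1,\dots,b_d,b\in V$ and all parts $V_j$, it has the rules
\begin{align*}
  \cut(b_1,\dots,b_d,b)&\gets\gap(b_1,\dots,b_d,b),\\
  \cut(b_1,\dots,b_d,b)&\gets\out(b_2,\dots,b_d,b),\\
  \out(b_1,\dots,b_d)&\gets\textstyle\bigwedge_{b'\in V_j}\cut(b_1,\dots,b_d,b'),\\
  \done&\gets\textstyle\bigwedge_{\bb\in V^d}\out(\bb).
\end{align*}
Suppose that $G_n$ is given the gaps of a set $E$. By induction on derivations,
it derives $\out$ for no tuple of a core. Conversely, the tuples for which it
does not derive $\out$ form a core, if there are any. Hence $G_n$ derives
$\done$ exactly if $E$ is core-free.

\paragraph{The Program $\Pi_n$.} This normal program consists of $G_n$ and the
rules
$$\edge(\bb)\gets\neg\gap(\bb),\qquad\gap(\bb)\gets\neg\edge(\bb)$$
for all $\bb\in V^{d+1}$. Both $G_n$ and $\Pi_n$ have size $\Theta(n^{d+1})$.

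The following statement is our main technical result. We prove it in
Section~\ref{sec:proof}.

\begin{theorem}\label{thm:separation}
  Let $D$ be a definite program that derives an atom $o$ from $K_x$ for every
  transversal $x$, but from no core-free set of edges. Then
  $\size{D}\geq n^{2d-1}$, provided that $n$ is sufficiently large in terms
  of $d$.
\end{theorem}

\begin{theorem}\label{thm:main}
  For every $\varepsilon>0$, there are arbitrarily large normal programs $\Pi$
  all of whose eager checks have size at least $\size{\Pi}^{2-\varepsilon}$.
\end{theorem}

\begin{proof}
  Take an eager check for $\Pi_n$, add the fact $\val(\done,1)$, and regard the
  atoms $\val(\edge(\bb),1)$ as the edges.

  Let $x$ be a transversal. The assignment $(K_x\cup\{\done\},\emptyset)$ is
  conflicting, because $\done$ and the $\gap$, $\cut$, and $\out$ atoms over $x$
  form an unfounded set. So $\sat$ is derived from $K_x$. If $E$ is core-free,
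  then $E\cup\{\done\}$ is contained in an answer set of $\Pi_n$. Since
  derivations are monotone in the input, $\sat$ is not derived from $E$.

  By Theorem~\ref{thm:separation}, the check has size at least $n^{2d-1}-1$.
  Since $(2d-1)/(d+1)=2-3/(d+1)$, it suffices to choose $d$ with
  $3/(d+1)<\varepsilon$.
\end{proof}

\subsection{Proving the Lower Bound}\label{sec:proof}

We construct random core-free sets from a counter with almost $n^d$ values. We
then follow the derivation of $o$ from $K_x$, and show that each derived atom
is also derived from the random set, provided that the counter values on a few
vertices of $x$ are high enough. The required value grows by at most a constant
per atom. Moreover, each atom makes it grow for only about an $n^{-d}$ fraction
of the transversals. Exhausting the counter thus takes about $n^d\cdot n^d$
atoms.

\paragraph{The Counter.} Let $L=\lceil n^{1-1/(2d)}\rceil$ and $R=L^d$, so that
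$n^{d-1/2}\leq R\leq n^d$. The \emph{digits} are $0,\dots,L-1$ and a special
digit $*$. Take a de Bruijn sequence \cite{AardenneB51} that starts with $0^d$
and contains each word in $\{0,\dots,L-1\}^d$ exactly once as a block of
consecutive letters. We give every word of $d$ digits a \emph{rank}. The word
that starts at position $i\in\{1,\dots,R\}$ of the sequence has rank $R-i$. A
word that ends with $*\,0^j$, where $0\leq j<d$, has rank $R+d-1-j$. All other
words have rank $0$. Two properties are immediate.
\begin{description}
  \item[(R1)] If a word has positive rank, then dropping its first digit and
    appending a suitable digit lowers the rank by exactly one.
  \item[(R2)] Every word that ends with $*$ has rank at least $R$.
\end{description}

\paragraph{Labellings.} A \emph{labelling} of a set of vertices gives each of
them a digit and a \emph{pointer} to one of the $m$ parts. A \emph{walk} is a
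sequence of labelled vertices, possibly with repetitions, in which each vertex
but the last points to the part of the next one. The rank of a sequence of $d$
vertices is the rank of its word of digits. A tuple $(b_0,\dots,b_d)$ is
\emph{forbidden} if it is a walk and the rank of $(b_1,\dots,b_d)$ is not
smaller than the rank of $(b_0,\dots,b_{d-1})$.

For a labelling $y$ of $V$, let $E(y)$ consist of the edges whose tuples are not
forbidden. This set is core-free. Indeed, we could otherwise start with a tuple
of a core and extend it forever, always asking for a vertex in the part to which
the last vertex points. From its $d$-th vertex on, the resulting sequence would
be a walk without forbidden tuples, and its ranks would decrease forever.

We choose $y$ at random, with all digits and pointers independent. Pointers are
uniform. A digit is $*$ with probability $1/2$, and takes each other value with
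probability $1/(2L)$. Every label thus has probability at least $q=1/(2mL)$,
and every label with digit $*$ has probability $1/(2m)$. Put
$\gamma=(2m)^{-2k}$, which is a constant.

\paragraph{Safe Labellings.} A \emph{term} is a set of at most $2k$ vertices
from pairwise distinct parts. For an integer $0\leq t\leq R$, a labelling of a
term is \emph{$t$-safe} if
\begin{description}
  \item[(S1)] its pointers are pairwise distinct,
  \item[(S2)] no tuple over the term is forbidden, and
  \item[(S3)] every walk of $d$ vertices in the term has rank at least $t$.
\end{description}
Safety is preserved when the term shrinks or $t$ decreases. By (S1), each
vertex has at most one possible predecessor on a walk. By (S2), no walk repeats
a vertex, since it could otherwise be prolonged forever with decreasing ranks.

\begin{lemma}\label{lem:extend}
  Let $T\subseteq S$ be terms, and let $\lambda$ be a $t$-safe labelling of $T$.
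  \begin{enumerate}
    \item[(a)] If $t\geq|S\setminus T|$, then $\lambda$ extends to a
      $(t-|S\setminus T|)$-safe labelling of $S$. The label chosen for each new
      part depends only on $T$, $\lambda$, and the set of parts that $S$ meets.
    \item[(b)] If $|T|<d$, then $\lambda$ extends to an $R$-safe labelling of
      $S$ in which all new digits are $*$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), add the vertices in the order of their parts. It suffices to consider
  one new vertex $b$. Let $b$ point to the first part that does not meet
  $T\cup\{b\}$ and to which no vertex of $T$ points. At most $4k-1<m$ parts are
  excluded. Now (S1) holds, $b$ can occur only at the end of a walk, and at most
  one walk of each length ends in $b$. If a walk of $d+1$ vertices ends in $b$,
  then its first $d$ vertices have rank at least $t\geq1$, and we choose the
  digit of $b$ by (R1). Otherwise, we choose $*$ and use (R2). In both cases,
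  the result is $(t-1)$-safe.

  For (b), give the new vertices distinct pointers that avoid the parts meeting
  $S$ and the pointers of $T$. This is possible because $m\geq2|S|$. A walk now
  consists of at most $d-1$ vertices of $T$, followed by at most one new vertex.
  So no walk has $d+1$ vertices, and every walk of $d$ vertices ends with the
  digit $*$.
\end{proof}

\paragraph{Accepted Terms.} Suppose now that $D$ is as in
Theorem~\ref{thm:separation}, but $\size{D}<n^{2d-1}$. Make $D$ binary. It then
has $s\leq3n^{2d-1}$ atoms. For each atom $g$ of $D$, each term $T$, and each
labelling $\lambda$ of $T$, consider the event
$$Y(g,T,\lambda)=\{\,y \mid y\text{ extends }\lambda\text{ and }
  g\notin\cl_D(E(y))\,\}.$$
There are $n^{O(1)}$ such events. We apply Lemma~\ref{lem:clean} to them with
$\theta=n^{-c}$, where the constant $c$ is so large that the resulting event
$\Omega$ has probability greater than $1-\gamma$.

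We say that $g$ \emph{accepts} $(T,t)$ if $g\in\cl_D(E(y))$ for all
$y\in\Omega$ that are $t$-safe on $T$. Acceptance is preserved when the term
grows or $t$ increases. By the choice of $\Omega$, we have the following
criterion:
\begin{equation}\label{eq:criterion}
  \text{$g$ accepts $(T,t)$ if $\Pr[Y(g,T,\lambda)\cap\Omega]\leq\theta$ for all
  $t$-safe $\lambda$.}
\end{equation}

The next lemma will show that large accepted terms can almost always be shrunk
at a constant cost in $t$. Call $(S,t)$ \emph{critical} for $g$ if
$t+2k\leq R$, the atom $g$ accepts $(S,t)$, and $g$ accepts no pair $(T,t+2k)$
with $T\subsetneq S$. Let
$$\kappa=2^{2k+1}\ln(1/\theta)/q=O(L\log n).$$

\begin{lemma}\label{lem:critical}
  Fix $g$, $t$, and a set of $j\geq1$ parts. Fewer than $\kappa^j$ terms $S$
  meet exactly these parts and make $(S,t)$ critical for $g$.
\end{lemma}

\begin{proof}
  Suppose that the family $\calF$ of these terms has at least $\kappa^j$
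  members. Write $\calF_T$ for the members that contain $T$. Choose an
  inclusion-maximal set $T$ with $|T|<j$ and $|\calF_T|\geq\kappa^{j-|T|}$. Such
  a set exists because the empty set qualifies. Put $h=j-|T|$. For each set $Z$
  that is disjoint from $T$ and has $1\leq|Z|\leq h$, we have
  \begin{equation}\label{eq:spread}
    |\calF_{T\cup Z}|\leq\kappa^{h-|Z|}\leq\kappa^{-|Z|}\,|\calF_T|.
  \end{equation}
  The first inequality follows from maximality if $|Z|<h$, and it is trivial if
  $|Z|=h$.

  Let $\lambda$ be a $(t+2k)$-safe labelling of $T$. Lemma~\ref{lem:extend}(a)
  prescribes one label for each of the $h$ remaining parts. Call a vertex in
  such a part \emph{selected} if $y$ gives it the prescribed label. If
  $y\in\Omega$ extends $\lambda$ and selects all of $S\setminus T$ for some
  $S\in\calF_T$, then $y$ is $t$-safe on $S$, and so $g\in\cl_D(E(y))$. Hence
  $\Pr[Y(g,T,\lambda)\cap\Omega]$ is at most the probability that no such set
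  $S\setminus T$ is selected entirely.

  Vertices are selected independently, each with probability at least $q$. For
  an upper bound, we may lower these probabilities to exactly $q$. In Janson's
  inequality for the sets $S\setminus T$, we then have $\mu=|\calF_T|\,q^h$. By
  (\ref{eq:spread}) and $\kappa q\geq1$,
  $$\Delta\leq\sum_{S\in\calF_T}\;\sum_{\emptyset\neq Z\subseteq S\setminus T}
    |\calF_{T\cup Z}|\,q^{2h-|Z|}\leq\frac{2^{2k}\mu^2}{\kappa q}.$$
  The probability in question is therefore at most
  $\exp(-\kappa q/2^{2k+1})=\theta$. By (\ref{eq:criterion}), $g$ accepts
  $(T,t+2k)$. This contradicts the criticality of the members of $\calF_T$.
\end{proof}

The second lemma shows that the cost is rarely incurred. Unless an accepted
term contains one of a few special sets of $d$ vertices, its value of $t$ can be
reset to zero.

\begin{lemma}\label{lem:reset}
  For each atom $g$, there is a family $H(g)$ of $O(\log^d n)$ terms, each with
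  $d$ vertices, with the following property. If $g$ accepts $(S,R)$ and $S$
  contains no member of $H(g)$, then $g$ accepts $(T,0)$ for some $T\subseteq S$
  with $|T|<d$.
\end{lemma}

\begin{proof}
  Let $\calS$ be the family of terms $S$ such that $g$ accepts $(S,R)$, and let
  $p=\lceil\ln(1/\theta)/\gamma\rceil=O(\log n)$. Call a term $T$ \emph{open} if
  $|T|<d$ and $g$ does not accept $(T,0)$.

  Let $T$ be open. Then $T\notin\calS$, since its $0$-safe labellings are
  $R$-safe by Lemma~\ref{lem:extend}(b). Suppose that $p$ members
  $S_1,\dots,S_p$ of $\calS$ contain $T$ and are pairwise disjoint outside $T$.
  Fix a $0$-safe labelling $\lambda$ of $T$. For each $i$, the random labelling
  agrees on $S_i\setminus T$ with the extension from Lemma~\ref{lem:extend}(b)
  with probability at least $\gamma$, and these events are independent. None of
  them occurs for $y\in Y(g,T,\lambda)\cap\Omega$. This set thus has probability
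  at most $(1-\gamma)^p\leq\theta$. By (\ref{eq:criterion}), $g$ accepts
  $(T,0)$, a contradiction.

  Consequently, a maximal family of disjoint sets $S\setminus T$ with
  $T\subseteq S\in\calS$ has fewer than $p$ members. Its union $B(T)$ has at
  most $2kp$ vertices and meets every member of $\calS$ that contains $T$. Define
  $$H_0=\{\emptyset\},\qquad
    H_{i+1}=\{\,T\cup\{b\}\mid T\in H_i\text{ is open and }b\in B(T)\,\}.$$
  By induction on $i\leq d$, each $S\in\calS$ contains a member of $H_i$, or a
  term with fewer than $i$ vertices that is not open. So $H(g)=H_d$ has the
  stated property, and $|H_d|\leq(2kp)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
  Choose a transversal $x$ uniformly at random. It contains a given term with
  $j$ vertices with probability $n^{-j}$. By Lemma~\ref{lem:critical}, the
  probability that $x$ contains a term $S$ with $|S|>k$ such that $(S,t)$ is
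  critical for some $g$ and $t$ is at most
  $$s\,(R+1)\,2^m\,(\kappa/n)^k
    =O\bigl(n^{3d-1}\cdot n^{-4d}\log^kn\bigr)=o(1).$$
  Call an atom $g$ \emph{busy} if $x$ contains a member of $H(g)$. The expected
  number of busy atoms is $O(s\,n^{-d}\log^dn)=O(n^{d-1}\log^dn)=o(R)$. By
  Markov's inequality, we can thus fix a transversal $x$ that contains no
  critical term with more than $k$ vertices, and for which at most $R/(2k^2)$
  atoms are busy.

  List the atoms of $D$ that lie in $\cl_D(K_x)$ in an order of derivation, each
  atom once. We claim the following for every listed atom $g$. If $i$ busy atoms
  occur up to and including $g$, then $g$ accepts $(T,2k^2i)$ for some
  $T\subseteq x$ with $|T|\leq k$. Note that $2k^2i\leq R$.

  If $g\in K_x$, let $T$ consist of the at most $d+1\leq k$ vertices of $g$. By
  (S2), $g$ accepts $(T,0)$. Otherwise, $g$ is the head of a rule whose at most
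  two body atoms occur earlier. Let $S\subseteq x$ be the union of their terms,
  and let $i'$ be the number of busy atoms before $g$. Then $|S|\leq2k$. All body
  atoms accept $(S,2k^2i')$, and hence so does $g$. There are two cases.
  \begin{itemize}
    \item If $g$ is not busy, then $S$ contains no member of $H(g)$. Since $g$
      also accepts $(S,R)$, Lemma~\ref{lem:reset} yields the claim.
    \item If $g$ is busy, then $i=i'+1$. As long as the current term has more
      than $k$ vertices, it is not critical. We can therefore remove at least
      one vertex and raise $t$ by $2k$. After at most $k$ such steps, at most
      $k$ vertices remain, and $t$ never exceeds $2k^2i\leq R$.
  \end{itemize}

  By the claim, $o$ accepts $(T,R)$ for some term $T$. Applying
  Lemma~\ref{lem:extend}(b) to $\emptyset\subseteq T$ shows that $y$ is
  $R$-safe on $T$ with probability at least $\gamma$. Some such $y$ lies in
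  $\Omega$. Thus $D$ derives $o$ from the core-free set $E(y)$, a contradiction.
\end{proof}

\subsection{Discussion and Related Work}\label{sec:relatedwork}

\paragraph{Scope.} Theorem~\ref{thm:main} bounds the size of an encoding, not
the running time of a solver. It says nothing about checks that wait for a total
assignment, as the large rule of \emph{selp} does, or about propagators built
into a solver. It does cover definite checks that read further guessed atoms,
such as a level mapping, if they are to be eager while those atoms are
unassigned. One simply omits the guessed atoms from the input.

\paragraph{Origin of the Techniques.} Our proof follows the approximation method
of Razborov \cite{Razborov85,AlonB87}. Lemma~\ref{lem:critical} adapts
Rossman's robust sunflower argument \cite{Rossman14}. Sunflowers over large
alphabets appear in the lifting theorem of de Rezende and Vinyals
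\cite{RezendeV25}, and the removal of unlikely events is familiar from Garg et
al.\ \cite{GargGKS18}. Safe labellings are a strategy for a bounded number of
rounds of the existential pebble game \cite{KolaitisV95}. Berkholz
\cite{Berkholz14} used counters to make such games last long.

Lifting theorems give size bounds whose exponent is the number of vertices that
must be remembered at a time. Here, $G_n$ shows that $d+1$ vertices suffice,
which leads only to a linear bound. Supercritical trade-offs
\cite{GoosMRS25,RezendeFJNP25} show that small monotone circuits may have to be
very deep, but they do not multiply the number of rounds by the cost of a round.
This multiplication is the new step in our proof. It comes from
Lemma~\ref{lem:reset} and the counting of busy atoms.

\paragraph{Comparison to Related Work.} Lifschitz and Razborov
\cite{LifschitzR06} proved a conditional lower bound for translating programs
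into formulas without auxiliary atoms. With auxiliary atoms, and with no demand
on propagation, size $O(N\log N)$ suffices \cite{Janhunen06}. Bessiere et al.\
\cite{BessiereKNW09} obtain lower bounds for propagating encodings by turning
unit propagation into a monotone circuit. This conversion unrolls the
propagation and may square the size, so it cannot reveal a quadratic gap. For
this reason, Theorem~\ref{thm:separation} treats recursive programs directly.
Unconditional bounds related to grounding are known over the tropical semiring
\cite{ZhaoDKRT24} and for factorised representations of joins
\cite{BerkholzV25}. In both settings, the output has to preserve more than
Boolean derivability.

\section{Application: SAT Translations and Program Replacement}
\label{sec:application}

\paragraph{SAT Translations.} The size $\size{\varphi}$ of a CNF formula is its
number of literal occurrences. We first recall that definite rules simulate unit
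propagation with linear overhead.

\begin{lemma}\label{lem:up}
  For each CNF formula $\varphi$, there is a definite program of size
  $O(\size{\varphi})$, with an atom $[\ell]$ for each literal $\ell$, that has
  the following properties for every consistent set $\Lambda$ of literals. It
  derives $\sat$ from $\{[\ell]\mid\ell\in\Lambda\}$ if unit propagation refutes
  $\varphi\wedge\Lambda$. It does not do so if $\varphi\wedge\Lambda$ is
  satisfiable.
\end{lemma}

\begin{proof}
  For each clause $\ell_1\vee\dots\vee\ell_j$, take fresh atoms $\alpha_i$ and
  $\beta_i$, the facts $\alpha_0$ and $\beta_{j+1}$, the rule
  $\sat\gets\alpha_j$, and, for $1\leq i\leq j$, the rules
  $$\alpha_i\gets\alpha_{i-1},[\overline{\ell_i}]\qquad
    \beta_i\gets\beta_{i+1},[\overline{\ell_i}]\qquad
    [\ell_i]\gets\alpha_{i-1},\beta_{i+1}.$$
  These rules reproduce every propagation step and detect every falsified
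  clause. Conversely, every derived literal holds in all models of
  $\varphi\wedge\Lambda$.
\end{proof}

Call $\varphi$ an \emph{eager translation} of a normal program $\Pi$ if every
answer set, read as a total assignment to $\calA$, extends to a model of
$\varphi$, and unit propagation refutes $\varphi$ under every conflicting
partial assignment.

\begin{theorem}\label{thm:sat}
  Every normal program $\Pi$ has an eager translation of size
  $O(\size{\Pi}^2)$. For every $\varepsilon>0$, there are arbitrarily large
  normal programs $\Pi$ all of whose eager translations have size at least
  $\size{\Pi}^{2-\varepsilon}$.
\end{theorem}

\begin{proof}
  For the upper bound, read the rules from Proposition~\ref{prop:upper} as
  clauses, with $\val(a,1)$ as $a$, $\val(a,0)$ as $\neg a$, and $\sat$ as
  false. For the lower bound, Lemma~\ref{lem:up} turns an eager translation into
  an eager check of proportional size. Now apply Theorem~\ref{thm:main} with
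  $\varepsilon/2$.
\end{proof}

\paragraph{Program Replacement.} A \emph{module} is a definite program $G$
together with a set $\calI$ of input atoms that occur in no head and an output
atom $o\notin\calI$. Its \emph{interface} is $A=\calI\cup\{o\}$. It
\emph{computes} the family of all $Z\subseteq\calI$ with $o\in\cl_G(Z)$.

\begin{definition}
  An ELP $P$ \emph{replaces} the module $G$ if, for every (possibly disjunctive)
  program $C$ over $A$, the ELP $P\cup C$ has a candidate world view exactly if
  $G\cup C$ has an answer set.
\end{definition}

This asks for less than strong equivalence \cite{FaberMW19}, even in its form
with restricted contexts and projection \cite{EiterTW05}. Our lower bounds thus
apply to those notions as well.

Call $X\subseteq A$ \emph{closed} if $\cl_G(X)\cap A=X$. The closed sets are
exactly the projections of the models of $G$, and $\cl_G(X)$ is the least model
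with projection $X$. It follows that the answer sets of $G\cup C$ are the sets
$\cl_G(X)$ where $X$ is a closed model of $C$ and no closed proper subset of $X$
is a model of $C^X$. In particular, two modules with the same interface replace
each other if they compute the same family. The next lemma is a converse that
allows both kinds of negation.

\begin{lemma}\label{lem:extract}
  Let $P$ be a disjunction-free ELP with $e$ epistemic literals that replaces a
  module $G$. Then some module of size $O((e+1)\size{P})$ computes the same
  family as $G$. If $P$ is tight, then so is this module.
\end{lemma}

\begin{proof}
  For a family $\calZ$ of subsets of $\calI$, let $C_\calZ$ contain the
  constraint $\bot\gets\neg a$ for each $a\in A$, and the rule
  $\bigvee(A\setminus X)\gets\bigwedge X$ for each $X\subsetneq A$ that is not in
  $\calZ$. The models of the latter rules over $A$ are $A$ and the members of
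  $\calZ$. Let $\calZ_1$ be the family that $G$ computes. By the description
  above, $G\cup C_\calZ$ has an answer set exactly if $\calZ\subseteq\calZ_1$.

  For a normal program $Q$, let $Q_M$ consist of the rules of $Q^M$ that have a
  head. The other rules of $Q^M$ hold in all subsets of $M$ if they hold in $M$.
  Therefore, $M$ is an answer set of $Q\cup C_\calZ$ exactly if
  \begin{enumerate}
    \item[(i)] $M$ is a model of $Q$ and $M=\cl_{Q_M}(A)$, and
    \item[(ii)] $\cl_{Q_M}(Z)\cap A\neq Z$ for all $Z\in\calZ$.
  \end{enumerate}

  Since $P$ replaces $G$, the ELP $P\cup C_{\calZ_1}$ has a candidate world view
  $\calM$. Let $\Phi$ be its guess, and put $Q=P^\Phi$. Choose one arbitrary
  member of $\calM$ and, for each $\eneg\ell\in\Phi$, one member that falsifies
  $\ell$. Call these at most $e+1$ sets the \emph{witnesses}. We claim that a set
  $Z\subseteq\calI$ is in $\calZ_1$ exactly if $o\in\cl_{Q_M}(Z)$ for all
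  witnesses $M$.

  Let $Z\in\calZ_1$, let $M$ be a witness, and put $Z'=\cl_{Q_M}(Z)\cap A$. If
  $o\notin Z'$, then $Z\subseteq Z'\subseteq\calI$, so $Z'\in\calZ_1$. But
  $\cl_{Q_M}(Z')\cap A=Z'$, which contradicts (ii).

  Now let $Z\notin\calZ_1$, and put $\calZ=\calZ_1\cup\{Z\}$. By (i) and (ii),
  the answer sets of $Q\cup C_\calZ$ form a subset of $\calM$. If this subset
  contained all witnesses, it would be a candidate world view of
  $P\cup C_\calZ$, although $G\cup C_\calZ$ has no answer set. So some witness
  $M$ violates (ii) for $Z$, and then $o\notin\cl_{Q_M}(Z)$.

  To build the module, take a copy of $Q_M$ on fresh atoms for each witness $M$.
  Derive each copy of an input atom from the original, and derive $o$ from the
  conjunction of its copies. These additional rules create no cycles.
\end{proof}

\begin{theorem}\label{thm:tight}
  Every module $G$ is replaced by a tight definite program of size
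  $O(\size{G}^2)$. For every $\varepsilon>0$, there are arbitrarily large modules
  $G$ such that each tight, disjunction-free ELP $P$ with $e$ epistemic literals
  that replaces $G$ satisfies $(e+1)\size{P}\geq\size{G}^{2-\varepsilon}$.
\end{theorem}

\begin{proof}
  For the upper bound, use one copy of $G$ for each of the at most $\size{G}$
  rounds in the computation of its least model.

  For the lower bound, take $G_n$ with the $\gap$ atoms as inputs and $\done$ as
  output. Lemma~\ref{lem:extract} gives a tight module $D$ of size
  $O((e+1)\size{P})$ that computes the same family. We form its dual $D^*$, which
  has an atom $a^*$ for each atom $a$ and an atom $r^*$ for each rule $r$ of $D$.
  For each body atom $a$ of $r$, it has the rule $r^*\gets a^*$. For each atom
  $a$ that is not an input, it has a rule with head $a^*$ whose body consists of
  all $r^*$ such that $r$ has head $a$. We identify $\gap(\bb)^*$ with
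  $\edge(\bb)$.

  Since $D$ is tight, we can use induction along its dependency graph. It shows
  that $D^*$ derives $a^*$ from a set $E$ of edges exactly if $D$ does not derive
  $a$ from the gaps of $E$. So $D^*$ derives $\done^*$ exactly if $E$ has a core.
  As $\size{D^*}=O(\size{D})$, Theorem~\ref{thm:separation} shows that
  $(e+1)\size{P}$ is at least a constant times $n^{2d-1}$. Again, choose $d$
  with $3/(d+1)<\varepsilon$.
\end{proof}

The product in this theorem also governs the size of the translation that
\emph{selp} produces \cite{BichlerMW20}. For $e=0$, the theorem covers tight
normal programs, and in particular monotone circuits. Rivest \cite{Rivest77}
showed that feedback can shrink monotone circuits by a constant factor, in a
model where all gate values are uniquely determined. If feedback is evaluated by
least fixed points, Theorem~\ref{thm:tight} shows that the gap can be almost
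quadratic, and no larger than quadratic.

\section{Acyclicity Constraints}\label{sec:acyclicity}

The usual way to detect a directed cycle is the program
$$t(X,Y)\gets\edge(X,Y)\qquad t(X,Z)\gets t(X,Y),\edge(Y,Z)\qquad
  o\gets t(X,X).$$
Its grounding over $n$ vertices has size $\Theta(n^3)$, and rule decomposition
cannot split its second rule. The known smaller SAT encodings of acyclicity
propagate poorly, which has motivated dedicated solvers \cite{GebserJR14}. We
now show that this trade-off is unavoidable. The proof again follows a counter
along a derivation, but it averages the losses instead of counting them.

Let $V_0$, $V_1$, and $V_2$ be disjoint sets of $n$ vertices. In this section,
the edges are the atoms $\edge(u,v)$ with $u\in V_i$ and $v\in V_{i+1}$, where
indices are taken modulo~$3$. They form $n^3$ directed triangles.

\begin{theorem}\label{thm:cycle}
  There is a constant $c>0$ such that the following holds for all sufficiently
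  large $n$. If a definite program $D$ derives an atom $o$ from the edge set of
  every directed triangle, but from no acyclic set of edges, then
  $\size{D}\geq c\,n^3/\log^3n$.
\end{theorem}

\begin{proof}
  We may assume that $D$ is binary and $\size{D}\leq n^3$. Let $y$ give each
  vertex an independent, uniform value in $\{-n,\dots,n\}$. The set $E(y)$ of
  edges $\edge(u,v)$ with $y(u)<y(v)$ is acyclic. For a directed path
  $\pi=v_1\dots v_j$ with $j\in\{2,3\}$ and an integer $0\leq t\leq n$, let
  $B(\pi,t)$ be the event
  $$-t\leq y(v_1)<\dots<y(v_j)\leq t.$$
  If $j=3$ and $t\geq n/2$, then its probability is at least
  $\binom{n+1}{3}/(2n+1)^3\geq1/50$.

  We apply Lemma~\ref{lem:clean} with $\theta=n^{-8}$ to the events
  $g\notin\cl_D(E(y))$, for all atoms $g$ of $D$, and to their intersections
  with the events $B(uv,t)$. These are at most $n^7$ events, so the resulting
  event $\Omega$ has probability at least $1-1/n$. Let
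  $$Y_g=\{\,y\in\Omega\mid g\notin\cl_D(E(y))\,\},$$
  and let $\rad(g,\pi)$ be the largest $t\leq n$ with
  $Y_g\cap B(\pi,t)=\emptyset$. This is well defined, since $B(\pi,0)$ is empty.
  The value does not decrease when $\pi$ is extended. For a rule with head $g$,
  the set $Y_g$ is contained in the union of the sets $Y_{g'}$ of its body
  atoms. Hence $\rad(g,\pi)$ is at least the minimum of their values
  $\rad(g',\pi)$.

  \emph{Step 1: a third vertex matters little on average.} Fix an atom $g$ and an
  edge $uv$, and let $w$ range over the third part. Put $t=\rad(g,uv)$ and
  $t_w=\rad(g,uvw)\geq t$. If $t<n$, then $Y_g\cap B(uv,t+1)$ is non-empty, so it
  has probability greater than $\theta$. No member of it satisfies
  $t+1<y(w)\leq t_w$ for any $w$, since it would then lie in $B(uvw,t_w)$. The
  values $y(w)$ are independent, so
  $$\theta<\prod_w\Bigl(1-\frac{\max(t_w-t-1,0)}{2n+1}\Bigr).$$
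  It follows that $\sum_w(t_w-t)\leq n+(2n+1)\ln(1/\theta)$. This bound is
  trivial if $t=n$. The same argument applies to the paths $wuv$, and together
  the two bounds give
  \begin{equation}\label{eq:shift}
    \sum_w\bigl|\rad(g,uvw)-\rad(g,wuv)\bigr|=O(n\log n).
  \end{equation}

  \emph{Step 2: few vertices are relevant for each atom.} Suppose that
  $Y_g\neq\emptyset$. Take a maximal family of vertex-disjoint paths $\pi$ with
  three vertices and $\rad(g,\pi)\geq n/2$. If it has $j$ members, then
  $\theta<\Pr[Y_g]\leq(49/50)^j$, so $j=O(\log n)$. Let $H(g)$ be the set of
  their vertices. It meets every path $\pi$ with three vertices and
  $\rad(g,\pi)\geq n/2$. If $Y_g=\emptyset$, let $H(g)$ be empty. In either case,
  if $g$ is an edge, add its two endpoints to $H(g)$. For a rule $r$, let $H(r)$
  be the union of the sets $H(g)$ over its at most three atoms.

  \emph{Step 3: each rule has small total cost.} For a triangle $x$ and a vertex
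  $v\in x$, let $\pi_v$ be the directed path through the three vertices of $x$
  that has $v$ in the middle. Define $\mathit{cost}(r,x)$ as the maximum of
  $|\rad(g,\pi_u)-\rad(g,\pi_v)|$ over all atoms $g$ of $r$ and all
  $u,v\in x\cap H(r)$. It is $0$ if there are no such vertices. If $uv$ is an
  edge of $x$ and $w$ is the third vertex, then $\pi_v=uvw$ and $\pi_u=wuv$.
  There are $O(\log^2n)$ edges $uv$ within $H(r)$. By (\ref{eq:shift}),
  \begin{equation}\label{eq:cost}
    \sum_x\mathit{cost}(r,x)=O(n\log^3n).
  \end{equation}

  \emph{Step 4: each triangle has large total cost.} Suppose that
  $\sum_r\mathit{cost}(r,x)\leq n/4$ for some triangle $x$. Let $r_1,r_2,\dots$
  be a derivation of $o$ from the edges of $x$ that uses no rule twice, and put
  $$t_i=n-2\sum_{j\leq i}\mathit{cost}(r_j,x)\geq n/2.$$
  We claim that every atom $g$ of $D$ that is available after $i$ steps satisfies
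  $Y_g=\emptyset$, or $\rad(g,\pi_v)\geq t_i$ for some $v\in x\cap H(g)$.

  For an edge $g=\edge(u,v)$ of $x$, we have $v\in H(g)$ and $\rad(g,\pi_v)=n$.
  Now let $g$ be the head of $r_i$, with $Y_g\neq\emptyset$, and put
  $\delta=\mathit{cost}(r_i,x)$. Some body atom $g'$ has $Y_{g'}\neq\emptyset$.
  By induction, $\rad(g',\pi_v)\geq t_{i-1}$ for some $v\in x\cap H(g')$. If
  there is a second body atom $g''$, then
  $\rad(g'',\pi_v)\geq t_{i-1}-\delta$. This is trivial if $Y_{g''}$ is empty,
  and otherwise it follows from the induction hypothesis and the definition of
  the cost. Hence $\rad(g,\pi_v)\geq t_{i-1}-\delta\geq n/2$. By Step~2, there is
  a vertex $u\in x\cap H(g)$. Using the definition of the cost once more, we get
  $\rad(g,\pi_u)\geq t_{i-1}-2\delta=t_i$. This proves the claim.

  Since each $E(y)$ is acyclic, $Y_o=\Omega$. By the claim, $\Omega$ is disjoint
  from an event of probability at least $1/50$, which is impossible. So each of
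  the $n^3$ triangles has total cost greater than $n/4$. By (\ref{eq:cost}), the
  number of rules is at least a constant times $n^3/\log^3n$.
\end{proof}

\begin{corollary}\label{cor:cycle}
  Consider directed graphs on $n$ vertices.
  \begin{enumerate}
    \item Let $\varphi$ be a CNF formula over the edge atoms and any auxiliary
      atoms. If every acyclic graph extends to a model of $\varphi$, and unit
      propagation refutes $\varphi$ whenever the edges of a directed triangle
      are set to true, then $\size{\varphi}=\Omega(n^3/\log^3n)$.
    \item If a disjunction-free ELP $P$ with $e$ epistemic literals replaces the
      grounded cycle detection program, with the edges as inputs and $o$ as
      output, then $(e+1)\size{P}=\Omega(n^3/\log^3n)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  Obtain a definite program from Lemma~\ref{lem:up} or Lemma~\ref{lem:extract},
  respectively. Then apply Theorem~\ref{thm:cycle} to three disjoint sets of
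  $\lfloor n/3\rfloor$ vertices.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that eager detection of unfounded sets, which takes linear time
inside an ASP solver, needs almost quadratic size in the worst case when it is
expressed by definite rules or unit propagation. A single-shot encoding that
checks minimality in this way must therefore be large on some inputs, or
discover some conflicts late. The same exponent is the cost of replacing a
recursive module by a tight normal one. For acyclicity, transitive closure is
optimal among definite programs up to a factor of $O(\log^3 n)$.

Several questions remain open. The programs $G_n$ have rules with more than one
recursive body atom. We do not know whether an almost quadratic bound also holds
with one such atom per rule, as in reachability, or for acyclicity on sparse
graphs. It is also open whether the factor $e+1$ in Theorem~\ref{thm:tight} is
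needed, that is, whether epistemic negation can take over some of the work of
positive recursion.

\end{document}
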